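# Finding Frequent Entities in a Known Space: Memory $d$, $d^{3/2}$ or $d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hop And Count (HAC) reads a stream of points and returns a short list that comes within $3r$ of the center of every dense ball of radius $r$. Each returned point is itself nearly dense at radius $2r$. For fixed density, accuracy and confidence, its memory is linear in the number $d$ of bits per point. We ask whether the factors 3 and 2 can be lowered by an algorithm that knows the whole metric space, may return any of its points, and has unlimited time. For worst-case finite metric spaces and lists of polynomial length, we determine the one-pass memory of every pair of factors, up to a logarithmic factor. Linear memory suffices exactly when neither factor is lowered. The pair $(2,3)$ needs $\tilde\Theta(d^{3/2})$ bits, and this cost remains for any first factor in $[2,3)$ even if the second requirement is dropped. All other feasible pairs need $\tilde\Theta(d^2)$ bits. The $d^{3/2}$ lower bound comes from a metric whose data points are Lagrangian subspaces.

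## 1 Introduction

A face or a household object that appears often in a video produces many embeddings close to one another. Alet, Chitnis, Kaelbling and Lozano-Pérez [2018] model such an entity as a ball holding a fraction $f$ of a stream. Their algorithm, HAC, finds all these balls in any metric space while storing a number of points that does not depend on the space.

HAC gives up some precision in two places. The center of a dense ball of radius $r$ may be $3r$ away from the nearest output, and an output is only certified to be dense at radius $2r$. Call these factors $\alpha=3$ and $\beta=2$. With all the data in hand one can reach $\alpha=2$ and $\beta=1$ with at most $1/f$ outputs, so the loss is not forced by the size of the answer. Its authors leave open whether more elaborate algorithms can do better.

In this paper we show that the loss is forced by linear memory, and we find the price of avoiding it. Table 1 gives the result for points of $d$ bits.

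| | $1\le\beta<2$ | $2\le\beta<3$ | $3\le\beta\le\infty$ |
|---|---|---|---|
| $1\le\alpha<2$ | impossible | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^2)$ |
| $2\le\alpha<3$ | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^{3/2})$ |
| $\alpha\ge3$ | $\tilde\Theta(d^2)$ | $\Theta(d)$ (HAC) | $\Theta(d)$ |

**Table 1: One-pass memory in bits**, in the worst case over metric spaces with at most $2^d$ points. Density, accuracy and confidence are fixed, and lists have at most $d^2$ points. The bounds are within a factor $O(\log d)$ of each other in the quadratic entries, and $O(\sqrt{\log d})$ in the $d^{3/2}$ entry.

The main result is the entry $d^{3/2}$. We first describe the setting and earlier work. We then give the algorithm for this entry, state the guarantees, and construct the hard spaces. The proofs are in Appendix A.

### 1.1 Known-Space Setting

HAC only stores input points and compares them. A lower bound for algorithms of that kind would leave room for a method that compresses embeddings, or computes a center that never appeared in the stream.

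We therefore give the algorithm a complete description of the space for free. It may keep any function of the data and return any points of the space, and we count only the bits that it carries between arrivals. Our lower bounds hold in this generality. The hard spaces are algebraic, and we make no claim about Euclidean data. Our upper bounds search the space exhaustively, so they save memory but not time.

### 1.2 Related work

For discrete items, a constant number of stored items suffices at fixed frequency and accuracy [Misra and Gries, 1982]. In general metrics, Zhang [2025] studies distinct elements and sampling with near-duplicates. Narayanan [2018] finds the number of distance queries that a deterministic algorithm needs to locate one dense ball. Our algorithm borrows the division into blocks from that work and from Guha et al. [2003], and the use of maximal disjoint balls from Hochbaum and Shmoys [1986].

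Liberty et al. [2016] prove that sampling gives an optimal sketch for deciding which itemsets are frequent. Their bounds encode many bits in the answer, and so hold offline. This approach cannot give our $d^{3/2}$ bound, since a valid answer of $O(d)$ bits always exists.

Our tools come from memory-sample lower bounds [Raz, 2016; Raz, 2017; Beame et al., 2018; Garg et al., 2018]. The truncation and the high moment in Lemma A.1 follow that line, and our quadratic bounds are close relatives of Raz's theorem on parities. Recent preprints also use bounded likelihood ratios or higher-moment conditions [arXiv:2612.42478; arXiv:2612.42591; arXiv:2612.50783].

In the theorems of Raz, Beame et al. and Garg et al., the samples are identically distributed given the secret. Here each sample concerns a different symbol of a codeword, and the algorithm knows in advance which one. We handle this with a recursion over sets of future symbols, in the spirit of "bounded independence plus noise" [Forbes and Kelley, 2018]. Two further ideas are borrowed. The clique count in Lemma A.2 adapts Alon's induction for pseudo-random graphs (see Krivelevich and Sudakov [2006]), and Lemma A.3(ii) is a property of the kind satisfied by subspace designs [Guruswami and Xing, 2013].

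## 2 Problem setting

Let $M$ be a metric space with at most $2^d$ points, and let $B(p,r)$ denote a closed ball. The input is a stream of $N\le2^d$ points of $M$, possibly with repetitions. The radius $r$ is given. We fix $f,\epsilon,\delta\in(0,1)$, and all implicit constants may depend on these three numbers. Logarithms are in base 2.

**Definition 2.1.** A point $p\in M$ is *$(r,f)$-dense* if at least $fN$ entries of the stream lie in $B(p,r)$.

**Definition 2.2.** A list $O\subseteq M$ is an *$(\alpha,\beta)$-report* if it has two properties.

- *Covering:* every $(r,f)$-dense point of $M$ is within $\alpha r$ of a point of $O$.
- *Soundness:* every point of $O$ is $(\beta r,(1-\epsilon)f)$-dense.

Taking $\beta=\infty$ removes the second requirement.

An algorithm must return a report with probability at least $1-\delta$ on every stream. In the lower bounds it gets its random bits, the time index and $N$ for free. Its list is not charged to its memory, and is only required to have at most $s$ points. Some such limit is needed, because all of $M$ is a covering list. In the upper bounds the algorithm does not know $N$.

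### 2.1 Description of the algorithm

A sample of $O(d)$ points is large enough to hit all $2^d$ possible dense balls, but storing it takes order $d^2$ bits. We instead draw it in about $\sqrt d$ batches of about $\sqrt d$ points, and replace each batch by a constant number of centers.

Put $\eta=\epsilon f/5$ and $b=\lceil\sqrt{4(d+\ln(1/\delta))/\eta}\,\rceil$. Divide the stream into consecutive windows, where a window starting at time $t$ has length $\max(1,\lfloor\eta t/b\rfloor)$.

> **Algorithm: Sample, Center and Count**
>
> 1. During each window, keep $b$ independent uniform samples from it, using reservoirs [Vitter, 1985].
> 2. When the window ends, choose a maximal family of radius-$r$ balls such that each contains at least $\eta b$ samples and no two share a sample. Keep their centers as *candidates*, each with a counter set to 1. Drop the samples.
> 3. Each later arrival increments the counter of every candidate within $3r$ of it.
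> 4. At time $t$, discard the candidates whose window ended before time $\eta t$.
> 5. When queried at time $N$, return the candidates whose counter is at least $(1-\epsilon)fN$.

The forward counting in steps 3 and 5 is taken from HAC.

### 2.2 Guarantees

**Theorem 2.3.** *In every metric space with at most $2^d$ points, one pass suffices to compute:*

- *a $(3,2)$-report with $O(d)$ bits and $O(1)$ outputs (this is HAC);*
- *a $(2,3)$-report with $O(d^{3/2})$ bits and $O(\sqrt d)$ outputs;*
- *a $(1,2)$-report or a $(2,1)$-report with $O(d^2)$ bits and $O(d)$ outputs.*

**Theorem 2.4.** *There is $c=c(f,\epsilon,\delta)>0$ such that, for all large $d$ and all $2\le s\le2^{cd}$, each of the following bounds holds in some metric space with at most $2^d$ points. They apply to every randomized one-pass algorithm that computes $(\alpha,\beta)$-reports of at most $s$ points.*

*(a) If $\alpha<3$, then even for $\beta=\infty$ the algorithm needs $c\,d^{3/2}/\sqrt{\log s}$ bits.*

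*(b) If $\alpha<2$, or $\beta<2$, or both factors are below 3, it needs $c\,d^2/\log s$ bits.*

*In these spaces $r=1$ and all nonzero distances are 1, 2 or 3. The bounds hold for streams of length $O(d)$, even when they arrive in uniformly random order.*

**Lemma 2.5.** *If $\alpha<1$, or $\beta<1$, or both factors are below 2, then some stream has no report with $2^{o(d)}$ points. For any fixed $\alpha$ and $s\le2^{d/2}$, some space requires $\Omega(d)$ bits.*

These three statements give Table 1. Theorem 2.4 also shows that lowering either factor of HAC requires $\omega(d)$ bits for all lists of length $2^{o(d)}$.

Note that part (a) cannot be proved by splitting the stream among a constant number of players. A ball that is dense in the stream is dense in some player's piece. Each player can cover the dense points of their own piece within $2r$ using $1/f$ centers, and append these to the message.

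## 3 Hiding an entity

Let $q$ be a prime and $Y=\mathbb F_q^{2n}$, with the alternating form
$$\omega(y,z)=\sum_{i=1}^n(y_iz_{n+i}-y_{n+i}z_i).$$
A *Lagrangian* is an $n$-dimensional subspace on which $\omega$ vanishes. Let $\mathcal F$ be the family of all Lagrangians for part (a). For part (b), let it be the family of all hyperplanes $z^\perp=\{y:\omega(z,y)=0\}$ with $z\ne0$.

### 3.1 The space and the stream

Fix linear maps $A_1,\dots,A_m:\mathbb F_q^D\to Y$. The space has two kinds of points:

- *data points* $(j,L)$, with $j\in[m]$ and $L\in\mathcal F$;
- *centers* $(\theta,J)$, with $\theta\in\mathbb F_q^D$ and $J\subseteq[m]$.

Join $(\theta,J)$ to $(j,L)$ when $j\in J$ and $A_j\theta$ is a nonzero vector of $L$. The metric is the distance in this bipartite graph, truncated at 3.

To generate the stream, choose a uniform secret $\theta$. Independently for each $j$, choose $L_j$ uniformly among the members of $\mathcal F$ that contain $A_j\theta$. The stream is $(1,L_1),\dots,(m,L_m)$. If all $A_j\theta$ are nonzero, every center $(\theta,J)$ with $|J|\ge fm$ is $(1,f)$-dense.

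### 3.2 Why the exponent is 3/2

Take Lagrangians, with $D$ and $m$ of order $n^2$. Both kinds of points then take about $d\approx n^2\log q$ bits.

Two centers can share a neighbor at position $j$ only if $\omega(A_j\theta,A_j\theta')=0$, which for unrelated secrets has probability about $1/q$. When $q$ is much larger than $s$, a list chosen without knowledge of $\theta$ therefore misses almost every position. The missed positions form a set $J$, and $(\theta,J)$ is a dense point at distance 3 from the whole list. So a successful algorithm must learn $\Omega(d)$ bits about $\theta$.

Each $L_j$ reveals $n$ linear equations on $\theta$ but takes about $n^2$ field elements to write down. This suggests that each bit of knowledge costs $n$ bits of memory, for a total of $nd\approx d^{3/2}$. Appendix A proves that no encoding does better.

## 4 Conclusion

For fixed density, accuracy and confidence, HAC's factors $(3,2)$ are the best possible with linear memory and short lists over general metrics. This remains true for algorithms that know the space. Better factors cost $d^{3/2}$ or $d^2$ bits, up to logarithms, whenever they are attainable. We have not removed those logarithms or optimized the dependence on $f$ and $\epsilon$. We also do not know whether the exponent $3/2$ occurs in normed spaces of dimension $\tilde O(d)$.

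## A Appendix: proofs

We begin with the upper bounds. The lower bound then takes four steps.

1. A codeword with limited independence, seen through a mixing channel, is hard to learn with little memory (A.2).
2. Replacing a vector by a random Lagrangian or hyperplane through it is such a channel (A.3).
3. Random maps $A_j$ give a suitable code (A.4).
4. A valid report confines the secret to a small set (A.5).

### A.1 Upper bounds and boundary cases

**Proof of Theorem 2.3.** Every point and every counter takes $O(d)$ bits.

*The pair $(3,2)$.* Alet et al. [2018, Appendix A] show that HAC with counting radius $2r$ stores $O(\log(1/f\delta)/\epsilon f)$ points and, with probability $1-\delta$, has an output within $3r$ of every $(r,f)$-dense point. It returns only points whose counter has reached $(1-\epsilon)fN$, so it is sound.

*The pairs $(1,2)$ and $(2,1)$.* Keep $O(d)$ independent uniform samples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ they estimate the mass of every ball of radius $r$ or $2r$ to within $\epsilon f/2$. Call a ball *heavy* if it holds a fraction at least $(1-\epsilon/2)f$ of the samples. A heavy ball has mass at least $(1-\epsilon)f$, and $B(p,r)$ is heavy for every dense $p$.

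For $(1,2)$, return the samples $x$ for which $B(x,2r)$ is heavy. If $p$ is dense, any sample in $B(p,r)$ qualifies. For $(2,1)$, return the centers of a maximal family of heavy radius-$r$ balls that share no sample. There are at most $2/f$ of them, and one of them meets $B(p,r)$.

*The pair $(2,3)$.* We use the algorithm of Section 2.1. Successive starting times of windows grow by a factor at least $1+\eta/(2b)$, so $O(b)$ windows end in $[\eta t,t]$. Each contributes at most $1/\eta$ candidates. Hence $O(b)=O(\sqrt d)$ points are stored. A counter records one entry of its own window and distinct later entries, all within $3r$, so the list is always sound.

Fix a dense $p$ and write $B=B(p,r)$. Call a window *good* if it ends in $[\eta N,N]$ and a fraction at least $2\eta$ of its entries lie in $B$. Windows ending before $\eta N$ hold at most $\eta N$ entries. The other completed windows that are not good hold at most $2\eta N$ entries of $B$. A window of length greater than one that starts by time $N$, including an unfinished one, has length at most $\eta N/b$.

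Take the good windows in order, stopping at the $b$-th or at the first of length one, whichever comes first. Call these windows *trials*. The stop does occur, since otherwise $B$ would hold at most $5\eta N<fN$ entries.

A trial *succeeds* if at least $\eta b$ of its samples lie in $B$. A trial of length one always succeeds. By Chernoff's bound, the others fail independently with probability at most $e^{-\eta b/4}$ each. So all trials fail with probability at most $e^{-\eta b^2/4}\le\delta2^{-d}$.

After a successful trial, maximality gives a candidate $o$ whose ball shares a sample with $B$. Thus $o$ is within $2r$ of $p$, and $B\subseteq B(o,3r)$. This candidate is not discarded by time $N$. At most $4\eta N+1$ entries of $B$ have arrived by the end of its window, so its counter reaches $fN-4\eta N\ge(1-\epsilon)fN$. A union bound over $p$ finishes the proof. ∎

**Proof of Lemma 2.5.** Take $d-1$ data points, each streamed once. For each subset of size $\lceil f(d-1)\rceil$, add a center joined to the members of that subset. Use the graph metric and $r=1$. There are $2^{\Omega(d)}$ centers, and all are dense. For large $d$, no point is sound if $\beta<1$. If $\alpha<1$, every center must be returned. If $\alpha,\beta<2$, data points are not sound and no center covers another, so again every center must be returned.

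For the second claim, stream one uniform point from a space of $2^d$ points at mutual distance greater than $\alpha r$. An algorithm with $S$ bits includes it in its list with probability at most $s2^{S-d}$. ∎

### A.2 Learning a codeword with little memory

All norms are taken with respect to probability measures, which are uniform unless stated otherwise. Consider a channel between finite sets that sends $y\in Y$ to $x$ with probability $W(x\mid y)$. Let $\pi$ be the law of $x$ when $y$ is uniform. On the support of $\pi$, put
$$w(x,y)=\frac{W(x\mid y)}{\pi(x)},\qquad T\psi(x)=\mathbb E_y[w(x,y)\psi(y)].$$
So $T\psi(x)$ is the posterior mean of $\psi$ given $x$. We call the channel *$(\kappa,\lambda)$-mixing* if
$$\|T\psi\|_{L^\kappa(\pi)}\le\mathbb E\psi+\lambda\|\psi\|_8\qquad\text{for all }\psi\ge0.$$

**Lemma A.1.** *Let $\theta$ be uniform in a finite set $\Theta$. Let $y_1,\dots,y_m\in Y$ be functions of $\theta$, any $g$ of which are independent and uniform, where $1\le g\le m$. Obtain $x_1,\dots,x_m$ by sending the $y_j$ independently through a $(\kappa,\lambda)$-mixing channel. Assume $\kappa\ge8$, $m\lambda\le1/2$ and $1\le H\le(m\lambda)^{-g}$.*

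*If an algorithm with $S$ bits reads $x_1,\dots,x_m$ once and names a set $G\subseteq\Theta$ with $|G|\le|\Theta|/H$, then*
$$\Pr[\theta\in G]\le3(m+1)\,2^{S/\kappa}H^{-1/8}.$$

**Proof.** Fix the algorithm's random bits.

*Capped likelihoods.* As a reference, run the algorithm on independent inputs $\xi_1,\dots,\xi_m\sim\pi$. Let $U_t$ be its state after $t$ steps and $Q_t$ the law of $U_t$. The real run only visits states in the support of $Q_t$. Define $\rho_0=1$ and
$$\tilde\rho_t(v,\theta)=\mathbb E\big[\rho_{t-1}(U_{t-1},\theta)\,w(\xi_t,y_t(\theta))\ \big|\ U_t=v\big],\qquad\rho_t=\min(\tilde\rho_t,H),$$
where the expectation is over the reference run with $\theta$ fixed.

Without the caps, $Q_t(v)\rho_t(v,\theta)/|\Theta|$ would be the joint law of the real state and the secret. With them, it is a measure dominated by that law. Passing from $\rho_{t-1}$ to $\tilde\rho_t$ preserves the total mass of this measure, and only the caps remove mass.

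*A recursion over future symbols.* Fix $\phi:\Theta\to[0,\infty)$. For $R\subseteq\{t+1,\dots,m\}$ with $|R|\le g$, and $z\in Y^R$, put
$$F_{t,R}(v,z)=\mathbb E_\theta\big[\rho_t(v,\theta)\phi(\theta)\ \big|\ y_R=z\big],\qquad Z_t(R)=\Big\|\,\|F_{t,R}(v,z)\|_{L^\kappa(v\sim Q_t)}\Big\|_{L^8(z)}.$$
Define $\tilde F$ and $\tilde Z$ in the same way from $\tilde\rho$. Since $y_R$ is uniform, Jensen's inequality and the cap give
$$Z_0(R)\le\|\phi\|_8,\qquad Z_t(R)\le H\|\phi\|_8.\tag{1}$$

Now let $t\ge1$ and $|R|<g$, and write $\psi_{u,z}(y)=F_{t-1,R\cup\{t\}}(u,(z,y))$. Given $y_R=z$, the symbol $y_t$ is uniform. Therefore $\mathbb E\psi_{u,z}=F_{t-1,R}(u,z)$, and
$$\tilde F_{t,R}(v,z)=\mathbb E\big[T\psi_{U_{t-1},z}(\xi_t)\ \big|\ U_t=v\big].$$
Apply Jensen's inequality, then the mixing property for each value $u$ of $U_{t-1}$, and then the triangle inequality. With $u\sim Q_{t-1}$, this gives
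$$\|\tilde F_{t,R}(v,z)\|_{L^\kappa(v)}\le\|F_{t-1,R}(u,z)\|_{L^\kappa(u)}+\lambda\Big\|\,\|\psi_{u,z}(y)\|_{L^8(y)}\Big\|_{L^\kappa(u)}.$$
Because $\kappa\ge8$, Minkowski's integral inequality says that exchanging the two norms in the last term can only increase it. Taking the $L^8$ norm in $z$, we obtain
$$Z_t(R)\le\tilde Z_t(R)\le Z_{t-1}(R)+\lambda Z_{t-1}(R\cup\{t\}).\tag{2}$$

Unroll (2) from $\tilde Z_t(\emptyset)$, stopping each branch when $|R|=g$ or the time is 0. Each $R\subseteq[t]$ with $|R|\le g$ ends at most one branch, and has weight $\lambda^{|R|}$. By (1),
$$\tilde Z_t(\emptyset)\le\Big(\sum_{i<g}(m\lambda)^i+(m\lambda)^gH\Big)\|\phi\|_8\le3\|\phi\|_8.$$
In particular, for every state $v$ and every $\phi\ge0$,
$$\mathbb E_\theta[\tilde\rho_t(v,\theta)\phi(\theta)]\le3\,Q_t(v)^{-1/\kappa}\|\phi\|_8.\tag{3}$$

*Small sets carry little mass.* Let $G_v\subseteq\Theta$ be sets with densities $e_v=|G_v|/|\Theta|$ satisfying $\sum_vQ_t(v)e_v\le1/H$. Apply (3) to each indicator $\mathbf 1_{G_v}$. Then use Hölder's inequality with weights $\frac18$, $\frac78-\frac1\kappa$ and $\frac1\kappa$ over the at most $2^S$ states:
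$$\sum_vQ_t(v)\,\mathbb E_\theta[\tilde\rho_t\mathbf 1_{G_v}]\le3\sum_v(Q_t(v)e_v)^{1/8}\,Q_t(v)^{7/8-1/\kappa}\le3H^{-1/8}2^{S/\kappa}.\tag{4}$$

The sets $G_v=\{\theta:\tilde\rho_t(v,\theta)>H\}$ satisfy the hypothesis by Markov's inequality. So each of the $m$ caps removes at most the right side of (4). The sets named by the final states also satisfy the hypothesis. The probability that $\theta\in G$ is at most their mass in the capped measure plus all the removed mass, which is at most $m+1$ times the right side of (4). ∎

### A.3 Random subspaces are mixing

**Lemma A.2.** *Let $n\ge32$ be a multiple of 4, and let $\mathcal F$ be either family from Section 3. The channel that sends $y\in\mathbb F_q^{2n}$ to a uniform member of $\mathcal F$ containing $y$ is $(n/4,\,q^{-n/4})$-mixing.*

**Proof.** Put $\kappa=n/4$ and $\mu=\mathbb E\psi$. Let $\bar\psi(L)$ be the average of $\psi$ on $L$.

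All members of $\mathcal F$ have the same size, and by symmetry all nonzero vectors lie in equally many of them. So $\pi$ is uniform. Given $L$, the input is 0 with probability $q^{-2n}$ and is otherwise uniform on $L\setminus\{0\}$. As $|L|\ge q^n$, we get $T\psi\le\bar\psi+2q^{-n}\|\psi\|_\infty$. We will show that
$$\|\bar\psi\|_\kappa\le\mu+(\kappa+1)q^{\kappa-n}\|\psi\|_\infty.\tag{5}$$
The lemma follows, because $\|\psi\|_\infty\le q^{n/4}\|\psi\|_8$ and $\kappa+3\le q^{n/4}$.

*A spectral estimate.* Define
$$\psi_y(z)=q\,\psi(z)\,\mathbf 1[\omega(y,z)=0],\qquad\Delta(y)=\mathbb E\psi_y-\mu.$$
Then $0\le\mu+\Delta(y)\le q\mu$. Expanding the indicator in characters gives
$$\Delta(y)=\sum_{a\in\mathbb F_q\setminus\{0\}}\mathbb E_z\big[\psi(z)e^{2\pi i\,\omega(ay,z)/q}\big].$$
By Parseval's identity, each summand has $L^2(y)$ norm $q^{-n}\|\psi\|_2$. Hence
$$\|\Delta\|_2\le q^{1-n}\|\psi\|_2.\tag{6}$$

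*Hyperplanes.* A uniform hyperplane is $y^\perp$ for a uniform $y\ne0$, and $\bar\psi(y^\perp)=\mu+\Delta(y)$. By (6), $\mathbb E_{y\ne0}|\Delta(y)|\le2q^{1-n}\|\psi\|_\infty$. The mean value theorem now gives
$$\mathbb E\bar\psi^\kappa\le\mu^\kappa+\kappa(q\mu)^{\kappa-1}\cdot2q^{1-n}\|\psi\|_\infty\le\big(\mu+2q^{\kappa-n}\|\psi\|_\infty\big)^\kappa,$$
which implies (5).

*Lagrangians: counting orthogonal tuples.* For independent uniform $z_1,\dots,z_k\in Y$, let
$$K_k(\psi)=q^{\binom k2}\,\mathbb E\Big[\prod_i\psi(z_i)\prod_{i<j}\mathbf 1[\omega(z_i,z_j)=0]\Big].$$
We claim that, for every $\psi\ge0$,
$$K_k(\psi)\le\big(\mu+kq^{k-n}\|\psi\|_\infty\big)^k.\tag{7}$$
This is clear for $k\le1$. For $k\ge2$, put $\sigma=kq^{k-n}\|\psi\|_\infty$ and $\nu=\mu+\sigma$. We have $K_k(\psi)=\mathbb E_y[\psi(y)K_{k-1}(\psi_y)]$. Since $\|\psi_y\|_\infty\le q\|\psi\|_\infty$ and $0\le\nu+\Delta(y)\le q\nu$, induction and the mean value theorem give
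$$K_{k-1}(\psi_y)\le(\nu+\Delta(y))^{k-1}\le\nu^{k-1}+(k-1)(q\nu)^{k-2}|\Delta(y)|.$$
By Cauchy–Schwarz and (6), $\mathbb E[\psi|\Delta|]\le q^{1-n}\|\psi\|_2^2\le q^{1-n}\mu\|\psi\|_\infty$. Therefore
$$K_k(\psi)\le\mu\,\nu^{k-2}(\nu+\sigma)=\nu^{k-2}(\nu^2-\sigma^2)\le\nu^k,$$
which proves (7).

*Lagrangians: the moment.* Draw a uniform Lagrangian $L$ and then independent uniform $z_1,\dots,z_\kappa\in L$. Then $\mathbb E\bar\psi^\kappa=\mathbb E\prod_i\psi(z_i)$.

Condition on $z_1,\dots,z_{i-1}$, and let their span $V$ have dimension $k$. Now $L$ is uniform among the Lagrangians containing $V$. The next vector falls in $V$ with probability $q^{k-n}\le q^{\kappa-n}$. Otherwise it falls in $V^\perp\setminus V$. By Witt's extension theorem, the isometries of $\omega$ that fix $V$ pointwise act transitively on this set. So each of its vectors has probability
$$\frac{1-q^{k-n}}{q^{2n-k}-q^k}\le q^{k-2n}.$$

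Let $I$ be the set of indices at which the span grows. Fix a value of $I$, of size $k$, and values of $(z_i)_{i\in I}$. This outcome is impossible unless those vectors are pairwise orthogonal, and its probability is at most $(q^{\kappa-n})^{\kappa-k}q^{\binom k2-2nk}$. So this value of $I$ contributes at most $(q^{\kappa-n}\|\psi\|_\infty)^{\kappa-k}K_k(\psi)$ to the moment. Using (7) and summing over $I$,
$$\mathbb E\bar\psi^\kappa\le\sum_{k=0}^\kappa\binom\kappa k\big(q^{\kappa-n}\|\psi\|_\infty\big)^{\kappa-k}\big(\mu+\kappa q^{\kappa-n}\|\psi\|_\infty\big)^k.$$
By the binomial theorem this is (5). ∎

### A.4 Choosing the maps

Let $\tau=(1-\epsilon)f$, and fix an integer $C\ge\max\{3/\tau,\,1/(1-f)\}$. Choose a prime $q$ with $\log q=\Theta(\log s)$ and
$$q\ge\max\{2^C,(6Cs)^4\}.$$
Put $g=n$ for Lagrangians and $g=2$ for hyperplanes. In both cases set
$$D=4gn,\qquad m=CD.$$
Below, $o(1)$ refers to $n\to\infty$ and is uniform in $q$.

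**Lemma A.3.** *For all large $n$ there are linear maps $A_1,\dots,A_m$ with the following properties.*

*(i) For uniform $\theta$, any $g$ of the vectors $A_j\theta$ are independent and uniform.*

*(ii) For any $D/2$ distinct indices $j$ and any nonzero $z_j\in Y$, the linear forms $\theta\mapsto\omega(z_j,A_j\theta)$ have rank at least $D/4$.*

*(iii) In the hyperplane case, with probability $1-o(1)$ over $\theta$ and the stream, every $\theta'\notin\mathbb F_q\theta$ satisfies $A_j\theta'\in L_j$ for fewer than $\tau m$ indices $j$.*

**Proof.** Choose the maps independently and uniformly. We show that each property fails with probability $o(1)$.

(i) Any $g$ of the maps form a uniform $(D/2)\times D$ matrix, which lacks full row rank with probability at most $q^{-D/2}$. The union bound gives $(mq^{-2n})^g=o(1)$.

(ii) For fixed indices and vectors, the forms are independent and uniform. If their rank is below $D/4$, then at least $D/4$ of them lie in the span of their predecessors, a space of dimension below $D/4$. This has probability at most $2^{D/2}q^{-3D^2/16}$. There are at most $2^mq^{nD}\le2^mq^{D^2/8}$ choices of indices and vectors. The total is $2^{m+D/2}q^{-D^2/16}=o(1)$.

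(iii) Fix $\theta$ and $\theta'\notin\mathbb F_q\theta$. The vector $A_j\theta'$ is uniform and independent of $(A_j\theta,L_j)$. So the events $A_j\theta'\in L_j$ are independent, each with probability $1/q$. Over the maps, the secret and the stream, some $\theta'$ violates the condition with probability at most $q^D2^mq^{-\tau m}\le q^{-D}$. By Markov's inequality, for all but a fraction $q^{-D/2}$ of the maps the conditional probability is at most $q^{-D/2}$. ∎

### A.5 Proof of Theorem 2.4

Use the space of Section 3 with these maps. We have $m\le2^m\le q^D$ and $|\mathcal F|\le q^D$, so it has at most $2q^{2D}\le q^{3D}$ points. Let $n$ be the largest multiple of 4 for which $q^{3D}\le2^d$. Taking $c$ small makes $n$ as large as we need. Then $D\log q=\Theta(d)$, and
$$n=\Theta\big(\sqrt{d/\log s}\big)\ \text{ for Lagrangians},\qquad n=\Theta(d/\log s)\ \text{ for hyperplanes}.\tag{8}$$

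Call the input *regular* if all $A_j\theta$ are nonzero and, for hyperplanes, the event in Lemma A.3(iii) holds. By (i) and (iii), the input is regular with probability $1-o(1)$.

*From a list to a set of secrets.* Each listed point supplies at most one nonzero vector, called a *test*, at each position.

- For Lagrangians, a data point $(j,L)$ supplies a fixed nonzero vector of $L$ at position $j$. A center $(\theta',J')$ supplies $A_j\theta'$ at every position $j$ where this vector is nonzero.
- For hyperplanes, a data point $(j,L)$ supplies at position $j$ a fixed $z$ with $L=z^\perp$. Centers supply nothing.

A secret $\theta$ *passes* position $j$ if $\omega(z,A_j\theta)=0$ for some test $z$ at that position. Given a list $O$, let $G(O)$ consist of the secrets that pass at least $D/2$ positions, together with all scalar multiples of $\theta'$ for each center $(\theta',J')\in O$.

There are at most $s$ tests per position. By Lemma A.3(ii) and the choice of $q$,
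$$\frac{|G(O)|}{q^D}\le\binom m{D/2}s^{D/2}q^{-D/4}+sq^{1-D}\le q^{-D/8}+sq^{1-D}\le q^{-D/32}.\tag{9}$$

*A valid report must contain the secret in this set.* Suppose that the input is regular and $\theta\notin G(O)$. Let $J$ be the set of positions that $\theta$ does not pass. Then $|J|>m-D/2\ge fm$, so $p=(\theta,J)$ is $(1,f)$-dense. Also $p\notin O$. A listed data point $(j,L)$ adjacent to $p$ would make $\theta$ pass the position $j\in J$. As the graph is bipartite, all listed data points are therefore at distance 3 from $p$.

For part (a), suppose that a listed center $(\theta',J')$ is at distance 2 from $p$. The two have a common neighbor $(j,L)$ with $j\in J$. The nonzero vectors $A_j\theta$ and $A_j\theta'$ lie in the Lagrangian $L$, so they are orthogonal. Then $\theta$ passes $j$, a contradiction. Hence the whole list is at distance 3 from $p$, and it is not a report for any $\alpha<3$.

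For part (b), consider a listed center $(\theta',J')$. If $\theta'=0$, it has no neighbors. Otherwise $\theta'\notin\mathbb F_q\theta$, because $\theta$ is nonzero and is not a multiple of $\theta'$. In either case, by regularity, fewer than $\tau m$ stream entries are at distance less than 3 from it. So no listed center is sound when $\beta<3$. There are three cases.

- If $\alpha<2$, the point $p$ is uncovered, since the list is at distance at least 2 from it.
- If $\alpha,\beta<3$, a sound list contains only data points, and these do not cover $p$.
- If $\beta<2$, data points are not sound either, since each has at most one stream entry at distance less than 2, while $\tau m\ge3$. A sound list is then empty and does not cover $p$.

Thus, in both parts, a correct algorithm has $\Pr[\theta\in G(O)]\ge1-\delta-o(1)$.

*Bounding the memory.* Apply Lemma A.1 with $y_j=A_j\theta$, $x_j=L_j$, and
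$$\kappa=n/4,\qquad\lambda=q^{-n/4},\qquad H=q^{D/32}.$$
For large $n$ we have $m\lambda\le q^{-n/8}$, so $(m\lambda)^{-g}\ge q^{gn/8}=H$. Lemma A.2, Lemma A.3(i) and (9) supply the other hypotheses. Therefore
$$1-\delta-o(1)\le3(m+1)\,2^{4S/n}q^{-D/256}.$$
Since $m=CD$, this gives $S=\Omega(nD\log q)=\Omega(nd)$. By (8), we obtain $\Omega(d^{3/2}/\sqrt{\log s})$ for Lagrangians and $\Omega(d^2/\log s)$ for hyperplanes.

Finally, the stream has length $m=O(d)$. The hypotheses of Lemma A.1 are unchanged when the positions are permuted. Its bound therefore holds for every fixed order, even one known to the algorithm, and so also on average over a uniformly random order. ∎
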